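# The Iterated-Logarithm Limit of Universal Estimation over Sobolev Balls under Sequential Design

Claude

*Autonomous unpublished manuscript*

ABSTRACT Donoho, Johnstone, Kerkyacharian and Picard showed that wavelet thresholding at $\sqrt{2\log n/n}$ is nearly minimax for many classes and losses at once. For equispaced data, they also showed that the logarithm is necessary in their logarithmic and critical zones. We determine how far such a universal statement can be improved when the design points are chosen sequentially. We treat periodic Sobolev balls of continuous functions, with $L_{p'}$ loss on the function or a derivative, in those two zones and under unit Gaussian noise. In every such problem with smoothness below a preassigned bound, one three-round procedure has error at most $(1+o(1))KC^{1-r}(2\log\log n/n)^{r/2}$ with probability tending to one. Here $C$ is the radius, $r$ is the usual rate exponent, and $K$ is the best constant in a Gagliardo–Nirenberg inequality. Conversely, under any sequential design this constant can be lowered only for a Lebesgue null set of smoothness indices. For $p'=\infty$, the converse concerns estimators whose error at $f=0$ is of smaller order.

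## 1 Introduction

Consider the regression model
$$y_i=f(t_i)+z_i,\qquad i=1,\dots,n,\tag{1}$$
where $f$ is a real function on the circle $\mathbb T=\mathbb R/\mathbb Z$ and the $z_i$ are independent $N(0,1)$. For equispaced $t_i$, Donoho, Johnstone, Kerkyacharian & Picard (1997), hereafter DJKP, proved that a single thresholding rule comes within a logarithmic factor of minimax across the Besov and Triebel scales. In two of their three parameter zones a logarithm is unavoidable, because a narrow bump can hide among the largest fluctuations of the noise.

That obstruction depends on the design. A statistician who may return to suspicious places can do better, and we ask by how much. A *sequential design* chooses each $t_i$ as a measurable function of $y_1,\dots,y_{i-1}$ and an independent random seed. We keep the demand for universality, so one design has to serve many smoothness classes. The threshold then becomes
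$$\delta_n=\sqrt{2\log\log n\,/\,n}.$$

The procedure that attains it is specified in Section 4. In outline:

1. Spread most of the sample evenly. Flag a wavelet index if the empirical coefficients near it, in position and scale, have Euclidean norm slightly above $\delta_n$.
2. Re-examine the flagged indices in two further rounds, at a cost of $o(n)$ observations.
3. Keep the coefficients at the surviving indices, taper their neighbours slowly to zero, and invert the transform.

At threshold $\delta$, noise flags a fraction roughly $e^{-n\delta^2/2}$ of each resolution level, and there are about $\log n$ levels. So $\delta_n$ is the point at which the flagged intervals stop covering the circle. Our lower bound shows that no design evades this count.

Exact constants require definite norms. Let $D^\sigma$ be the Fourier multiplier $(2\pi i\xi)^\sigma$, on $\mathbb T$ or on $\mathbb R$. For integer $\sigma\ge0$ it is the ordinary derivative. Fix a positive integer $R$.

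**Definition.** A *problem* consists of a ball and a loss,
$$\mathcal F=\Big\{f\in C(\mathbb T):\ \Big|\int f\Big|\le C,\ \|D^\sigma f\|_p\le C\Big\},\qquad \|h\|=\|D^{\sigma'}h\|_{p'},$$
whose indices $s=\sigma+\frac12-\frac1p$ and $s'=\sigma'+\frac12-\frac1{p'}$ satisfy
$$1<p<p'\le\infty,\qquad 1/p<\sigma<R,\qquad \sigma'\ge0,\qquad s'<s,\qquad sp\le s'p'.\tag{2}$$

The last inequality is strict in the logarithmic zone of DJKP and is an equality in their critical zone. In both zones the rate exponent is $r=1-s'/s\in(0,1)$, and their lower bound for equispaced data has order $(\log n/n)^{r/2}$.

Let $K$ be the best constant in the Gagliardo–Nirenberg inequality on the line,
$$\|D^{\sigma'}h\|_{p'}\le K\,\|h\|_2^{\,r}\,\|D^\sigma h\|_p^{1-r},\qquad h\in L_2(\mathbb R),\ D^\sigma h\in L_p(\mathbb R),\tag{3}$$
for real $h$. It is finite (see the Appendix). Put
$$\omega(\delta)=KC^{1-r}\delta^r.$$
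This is the optimal recovery modulus on the line for noise of $L_2$ norm $\delta$.

**Theorem 1.**

[1] *The three-round procedure $\hat f_n^*$ of Section 4, which depends only on $n$ and $R$, satisfies, for every problem and every $A>1$,*
$$\sup_{f\in\mathcal F}P_f\big(\|\hat f_n^*-f\|>A\,\omega(\delta_n)\big)\to0.$$

[2] *Let a sequential design be given for each $n$. There are sets $\Sigma_n\subset\mathbb R$, depending only on the designs and $R$, whose Lebesgue measure tends to zero and which have the following property. Take any problem, any $A\in(0,1)$, and any estimators $\hat f_n$, which may depend on the problem. If $p'=\infty$, assume that $\|\hat f_n\|/\omega(\delta_n)\to0$ in probability when $f=0$. Then, along every sequence $n\to\infty$ with $s\notin\Sigma_n$,*
$$\liminf\ \sup_{f\in\mathcal F}P_f\big(\|\hat f_n-f\|>A\,\omega(\delta_n)\big)\ \ge\ 1-A^{2/r}.$$

By Fatou's lemma, almost every $s$ lies outside infinitely many $\Sigma_n$. This gives the exact constant for adaptation.

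**Corollary 1.** *Fix $p$, $C$, the loss, and a nondegenerate interval of values of $\sigma$ satisfying (2). Ask for one design and estimator whose error, for each of these $\sigma$, is at most $A\,\omega(\delta_n)$ with probability tending to one uniformly on $\mathcal F$. Such a procedure exists if $A>1$, and does not exist if $A<1$.*

The corollary needs no side condition when $p'=\infty$. Since $r$ increases strictly with $\sigma$, the bound for a larger $\sigma$, applied at $f=0$, supplies it.

**Remarks.**

For the ball $\|f'\|_2\le C$, the constants of Sz.-Nagy (1941) give
$$\omega(\delta_n)=\Big(\frac{2C^2\log\log n}{n}\Big)^{1/4}\ \text{ in }L_\infty,\qquad \omega(\delta_n)=\Big(\frac{4C\log\log n}{\pi n}\Big)^{1/3}\ \text{ in }L_6.$$
The second of these problems is critical.

For $p'<\infty$ the price is paid by the design alone: revealing the class after the data are collected does not reduce it.

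The sets $\Sigma_n$ leave room for a design to favour a few smoothness indices, much as superefficiency is possible on a null set (Le Cam 1953). We make no lower-bound claim for a single problem known to the designer. We also do not treat the regular zone or the constant for expected loss.

Earlier lower bounds for sequential regression identify the power of $n$. Castro, Willett & Nowak (2005) showed that the $L_2$ rate over Hölder classes cannot be improved. Bull (2013, Theorem 7) proved a sup-norm lower bound of order $n^{-r/2}$ over Besov balls, which leaves the logarithm undecided. For sparse vectors, repeated screening is known to remove the logarithm of the dimension (Haupt, Castro & Nowak 2011, Malloy & Nowak 2014; see Castro 2014 for lower bounds), and we borrow that device. In (1), however, one observation informs all resolution levels, and the lower bound must allow for this.

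Exact constants obtained through optimal recovery go back to Donoho (1994a, 1994b). The closest result without sequential sampling is Tsybakov's (1998) sharp adaptive constant for $p=2$ and sup-norm loss, at the rate $(\log n/n)^{r/2}$. DeVore, Nowak, Parhi, Petrova & Siegel (2025) connect recovery and estimation rates in the regular zone. An iterated logarithm caused by an unknown level appears in adaptive testing (Spokoiny 1996). Thresholding in blocks follows Hall, Kerkyacharian & Picard (1998) and Cai & Silverman (2001).

The proof rests on two results: a localized form of (3) with the same constant (Theorem 2), and a bound on sequential search for a bump of unknown width (Theorem 3).

## 2 Sequence Space Preliminaries

Fix a compactly supported orthonormal wavelet $\psi$ with $R+3$ continuous derivatives and $R+3$ vanishing moments (Daubechies 1992). Identify $I=(j,k)$ with the dyadic interval $[k2^{-j},(k+1)2^{-j})\subset\mathbb T$, and let $\mathcal I_j$ be the set of indices at level $j\ge0$. The periodized wavelets $\psi_I$ and the constant $1$ form an orthonormal basis. Write $\theta_I=\int f\psi_I$. Constants in $\lesssim$ may depend on the problem and on $\psi$, but not on $n$ or on $f\in\mathcal F$.

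For $|\alpha|<R$, the functions $(\pm2\pi i\xi)^\alpha\hat\psi(\xi)$ and their first three derivatives are integrable. Hence $D^{\sigma'}\psi$ is continuous, and
$$|D^{\sigma'}\psi(y)|\lesssim(1+|y|)^{-3},\qquad |\theta_{jk}|\lesssim2^{-j(\sigma+1/2)}\int_{\mathbb R}\frac{2^j\,|D^\sigma f(t)|}{(1+|2^jt-k|)^3}\,dt.\tag{4}$$

Choose $u\in(1,p)$ with $s'<\sigma+\frac12-\frac1u$. Define the maximal function
$$G(x)=1+\sup_{Q\ni x}\Big(\frac1{|Q|}\int_Q|D^\sigma f|^u\Big)^{1/u},$$
where $Q$ runs over intervals of the line. The Hardy–Littlewood theorem and (4) give
$$\|G\|_{L_p(\mathbb T)}\lesssim1,\qquad |\theta_I|\lesssim2^{-j(\sigma+1/2)}G(x)\quad(x\in I).\tag{5}$$
In particular $\sum_{\mathcal I_j}|\theta_I|^p\lesssim2^{-jsp}$. So a wavelet series whose coefficients are dominated by $|\theta_I|$ converges both uniformly and in the loss.

For a set $\mathcal A$ of indices, put $w(\mathcal A)=\sum_{I\in\mathcal A}2^{jsp}$.

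**Lemma 1.** *For $f\in\mathcal F$ we have $w\{I:|\theta_I|>t\}\lesssim t^{-p}$. If $(c_I)$ is finitely supported or dominated by $(|\theta_I|)$, then*
$$\Big\|\sum c_I\psi_I\Big\|\lesssim\int_0^\infty w\{I:|c_I|>t\}^{(1-r)/p}\,dt.\tag{6}$$

Estimates of this type are familiar in nonlinear approximation (Cohen, DeVore & Hochmuth 2000).

**Proof.** We have $w(\mathcal A)=\int\sum_{I\in\mathcal A}2^{j(\sigma+1/2)p}1_I(x)\,dx$. For $\mathcal A=\{|\theta_I|>t\}$, the integrand is a sum of distinct terms of a geometric progression, each $\lesssim(G(x)/t)^p$ by (5). This proves the first claim.

Since $c_I=\int_0^\infty\operatorname{sgn}(c_I)1\{|c_I|>t\}\,dt$, for (6) it suffices to show that $\|\sum_{\mathcal A}\pm\psi_I\|\lesssim w(\mathcal A)^{(1-r)/p}$. For $p'<\infty$ we use the wavelet characterization of Sobolev spaces (Meyer 1990):
$$\Big\|\sum c_I\psi_I\Big\|\lesssim\Big\|\Big(\sum 2^{j(2\sigma'+1)}c_I^21_I\Big)^{1/2}\Big\|_{p'}.$$
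For coefficients $\pm1$ the inner sum is comparable to its largest term. The right side is therefore $\lesssim(\sum_{\mathcal A}2^{js'p'})^{1/p'}$, which is at most $w(\mathcal A)^{s'/(sp)}$ because $s'p'\ge sp$. For $p'=\infty$, (4) gives the bound $\max_{\mathcal A}2^{js'}\le w(\mathcal A)^{s'/(sp)}$, up to a constant. Finally, $s'/s=1-r$. □

Make the indices into a graph by joining each interval to its parent, its children and its two neighbours at the same level. Let $d$ be the graph distance. For an integer $\ell\ge1$, define the *block* and the *block norm*
$$B_I=\{I':d(I,I')\le\ell\},\qquad \beta_I=\Big(\sum_{I'\in B_I}\theta_{I'}^2\Big)^{1/2}.$$
A block has at most $6^\ell$ elements.

## 3 An Optimal Recovery Bound with the Best Constant

We first bound the error caused by discarding coefficients whose blocks are small. Up to a constant, such bounds follow from Lemma 1 or from refined Sobolev inequalities (Gérard, Meyer & Oru 1997). If the discarding is gradual, the constant is that of (3).

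Call $\lambda=(\lambda_I)$ a *$(\delta,\ell)$-taper for $f$* if
$$0\le\lambda_I\le1,\qquad|\lambda_I-\lambda_{I'}|\le d(I,I')/\ell,\qquad\lambda_I=0\ \text{ whenever }\beta_I>\delta.$$

**Theorem 2.** *Fix a problem. As $\delta\to0$ and $\ell\to\infty$, uniformly over $f\in\mathcal F$ and its $(\delta,\ell)$-tapers,*
$$\Big\|\sum\lambda_I\theta_I\psi_I\Big\|\le(1+o(1))\,\omega(\delta).$$

The plan is to magnify the function near each point, apply (3) to the limit, and add the local bounds by a covering argument. The magnification is in the spirit of concentration-compactness (Lions 1984, Jaffard 1999).

Take any sequence of quadruples $(\delta,\ell,f,\lambda)$ as in the theorem, indexed by $n$, and fix $\epsilon>0$. Put $e=\sum\lambda_I\theta_I\psi_I$, and let $e^\flat$ retain only the terms with $|\lambda_I\theta_I|>\epsilon\delta$. By Lemma 1,
$$\|e-e^\flat\|\lesssim\int_0^{\epsilon\delta}t^{r-1}dt\lesssim(\epsilon\delta)^r.\tag{7}$$
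Given points $x=x_n$ and levels $j=j_n$, define functions on $\mathbb R$ by
$$V_n(y)=\frac{(D^\sigma f)(x+2^{-j}y)}{\delta\,2^{j(\sigma+1/2)}},\qquad W_n(y)=\frac{(D^{\sigma'}e)(x+2^{-j}y)}{\delta\,2^{j(\sigma'+1/2)}}.$$
Define $W_n^\flat$ from $e^\flat$ in the same way.

**Lemma 2.** *Suppose that $j_n\to\infty$ and that $\int_{-\rho}^\rho|V_n|^u\lesssim\rho$ for all $\rho\ge1$. Then, along a subsequence, $V_n\to V$ weakly in $L_u$ on bounded intervals, and $W_n\to W$ and $W_n^\flat\to W^\flat$ in $L_{p'}$ on bounded intervals. Moreover $W^\flat\in L_{p'}(\mathbb R)$, and if $V\in L_p(\mathbb R)$ then*
$$\|W\|_{p'}\le K\|V\|_p^{1-r}.$$

The proof is in the Appendix.

**Proof of Theorem 2.**

*Case I: $p'=\infty$.* Let $x$ maximize $|D^{\sigma'}e|$. Choose $j$ with $b_n=\delta2^{js}\in(2^{-s},1]$, and pass to a subsequence on which $b_n\to b$. The $L_p$ norm of $V_n$ over one period is at most $C/b_n$. So Lemma 2 applies, and $\|V\|_p\le C/b$. Therefore
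$$\delta^{-r}\|e\|=b_n^{1-r}|W_n(0)|\to b^{1-r}|W(0)|\le KC^{1-r}.$$
Every subsequence has a further subsequence of this kind, which proves the claim.

*Case II: $p'<\infty$.*

1°. *A scale for each point.* Define $G_j(x)$ like $G(x)$, but using only intervals centred at $x$ with radius at least $2^{-j}$. Then $1\le G_j(x)\lesssim2^{j/p}$. Put $a_j=\delta2^{j(\sigma+1/2)}$. For $\delta<1$ there is a largest $j=j(x)$ with $a_j\le G_j(x)$, and for this level
$$a_j\le G_j(x)\le G_{j+1}(x)<2^{\sigma+1/2}a_j.$$
Thus $j(x)\to\infty$ uniformly in $x$, and Lemma 2 applies to any sequence $(x_n,j(x_n))$. Also $G\ge a_j$ at all points within $2^{-j}$ of $x$.

2°. *A local inequality.* We claim that for large $n$, every $x$ is the centre of an open arc $Q$ of length less than $1/3$ such that
$$\|D^{\sigma'}e^\flat\|_{L_{p'}(3Q)}\le K\delta^r\Big(\int_Q\big(|D^\sigma f|^p+\epsilon G^p\big)\Big)^{(1-r)/p}+\|D^{\sigma'}(e-e^\flat)\|_{L_{p'}(Q)}.\tag{8}$$
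Here $3Q$ is the concentric arc of triple length.

Suppose the claim fails at points $x_n$ along a subsequence. Apply Lemma 2 with $j=j(x_n)$. For fixed $\rho\ge1$, take $Q$ of radius $\rho2^{-j}$ and divide the reverse of (8) by $\delta2^{js'}$. By 1° and weak lower semicontinuity, the limit satisfies
$$\|W^\flat\|_{L_{p'}[-3\rho,3\rho]}\ge K\Big(\int_{-\rho}^\rho|V|^p+\epsilon\Big)^{(1-r)/p}+\|W-W^\flat\|_{L_{p'}[-\rho,\rho]}.$$
The left side is bounded in $\rho$, so $V\in L_p(\mathbb R)$ and $W\in L_{p'}(\mathbb R)$. Letting $\rho\to\infty$ and using the triangle inequality gives $\|W\|_{p'}>K\|V\|_p^{1-r}$. This contradicts Lemma 2.

3°. *Summation.* By compactness and Vitali's covering lemma, there are finitely many disjoint arcs satisfying (8) whose triples cover $\mathbb T$. Take the $\ell_{p'}$ norm of (8) over these arcs. The last condition in (2) says that $(1-r)p'/p\ge1$, so
$$\|e^\flat\|\le K\delta^r\big(C^p+\epsilon\|G\|_p^p\big)^{(1-r)/p}+\|e-e^\flat\|.$$
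Now use (5) and (7), and let $\epsilon\to0$. □

## 4 Sequential Model: Upper Bound

### 4.1 The procedure

In this section $\delta=\delta_n$ and $\Lambda=\log\log n$, so that $n\delta^2=2\Lambda$. Choose integers $\ell\to\infty$ with $\ell=o(\log\Lambda)$, and put $\eta=1/\ell$. Every factor $e^{O(\ell)}$ is then $\Lambda^{o(1)}$. The procedure needs defining only for large $n$.

A *sweep of size $N$* divides $\mathbb T$ into $N$ equal cells and observes (1) at an independent uniform point of each. It yields the unbiased estimates
$$Y_I=N^{-1}\sum_i y_i\psi_I(t_i).$$
We screen the levels
$$j_0=\lceil\sqrt{\log n}\,\rceil\ \le\ j\ \le\ J=\lfloor\log_2(n/\log n)\rfloor$$
using sweeps of size $\lfloor(1-2\eta)n\rfloor$. The estimates in a block $B_I$, $I\in\mathcal I_j$, involve at most $\Lambda^{o(1)}n2^{-j}$ cells. Set
$$m_1=1,\quad m_2=4,\quad m_3=\lceil\log n\rceil,\qquad\pi_1=(\log n)^{-1-\eta/2},\quad\pi_2=(\log n)^{-3}.$$

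Initially all screened levels are open and all their indices are candidates. In round $a=1,2,3$, do the following.

1. Make $m_a$ fresh sweeps, observing only the cells needed for the blocks of candidates at open levels. Average the resulting estimates.
2. At each open level, discard every candidate whose estimated block norm is at most $(1+5\eta)\delta$.
3. If $a\le2$, close each level $j$ that still has more than $\pi_a2^j$ candidates. Its candidates are retained without further testing.

Let $S$ consist of the remaining candidates and all indices at levels $j<j_0$. During the first round, also make an independent sweep of size $\lfloor\eta n\rfloor$, with estimates $Y_I'$ and sample mean $\bar y'$. Define
$$\hat f_n^*=\bar y'+\sum_I\big(1-d(I,S)/\ell\big)_+\,Y_I'\,\psi_I.$$

Whatever the data, rounds 2 and 3 use at most $\Lambda^{o(1)}nJ(\pi_1m_2+\pi_2m_3)=o(\eta n)$ observations. The total is therefore at most $n$.

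### 4.2 Accuracy of the screening

For the analysis, imagine that all sweeps are generated in full beforehand, and that the procedure reads only part of them.

**Lemma 3.** *Consider a sweep of size $N\ge\lfloor\eta n\rfloor$, an index $I$ at level $j\le J$, and a unit vector $v$ indexed by $B_I$. Uniformly in these and in $f\in\mathcal F$, the variable $X=\sum v_{I'}(Y_{I'}-\theta_{I'})$ satisfies*
$$Ee^{tX}\le\exp\{(1+o(\eta))\,t^2/(2N)\},\qquad t\in\mathbb R.$$

**Proof.** The function $\chi=\sum v_{I'}\psi_{I'}$ has unit $L_2$ norm, and its support meets at most $\Lambda^{o(1)}N2^{-j}$ cells. It satisfies $|\chi|\le\Lambda^{o(1)}2^{j/2}$ and $|\chi'|\le\Lambda^{o(1)}2^{3j/2}$. Since $\sigma>1/p$, the ball $\mathcal F$ is bounded in a Hölder space. So both $\chi$ and $f\chi$ oscillate by at most $\Lambda^{o(1)}2^{j/2}/\log n$ on a cell.

Given the design points, $N^{-1}\sum z_i\chi(t_i)$ is therefore Gaussian with variance at most $(1+o(\eta))/N$. The remainder, $N^{-1}\sum(f\chi)(t_i)-\int f\chi$, is a centred sum of independent terms whose squared ranges add up to $o(\eta)/N$. Hoeffding's lemma finishes the proof. □

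Let $\xi$ be the error vector on one block in round $a$. The unit sphere has an $\eta$-net of size at most $(3/\eta)^{6^\ell}=\exp(\Lambda^{o(1)})$, and some $v$ in the net has $\langle v,\xi\rangle\ge(1-\eta)\|\xi\|_2$. By Lemma 3, for large $n$,
$$P(\|\xi\|_2\ge t)\le\exp\{-(1-6\eta)\,m_ant^2/2\},\qquad t\ge\eta\delta.\tag{9}$$
The size of the net is absorbed because $\eta nt^2/2\ge\eta^3\Lambda=\Lambda^{1-o(1)}$.

Call $I$ *small* if $\beta_I\le\eta\delta$, and *large* if $\beta_I>\delta^+=(1+7\eta)\delta$. An index that is not small lies within distance $\ell$ of a coefficient exceeding $6^{-\ell}\eta\delta$ in modulus. Passing to an $\ell$-neighbourhood multiplies $w$ by at most $\Lambda^{o(1)}$. Hence Lemma 1 gives
$$w\{I:\ I\text{ is not small}\}\le\Lambda^{o(1)}\delta^{-p}.\tag{10}$$

Above level $J$ we have $\beta_I\le n^{-s+o(1)}$. Since $s>1/2$, there are eventually no large indices there. A large index at a screened level is discarded only if $\|\xi\|_2\ge\eta\beta_I$ in some round. So for every large $I$,
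$$P(I\notin S)\le3\exp(-\eta^2n\beta_I^2/4).\tag{11}$$

A small index passes the test of round $a$ only if $\|\xi\|_2\ge(1+4\eta)\delta$. By (9), this has probability at most $(\log n)^{-(1+\eta)m_a}$. Let $\mathcal G$ be the event that, at every screened level $j$,

- at most $\pi_a2^j/2$ small indices pass the test of round $a$, for $a=1,2$; and
- no small index passes the test of round 3.

For $a\le2$, the count in question has mean $o(\pi_a2^j)$. Its variance is at most $\Lambda^{o(1)}2^j$, because each block shares cells with at most $\Lambda^{o(1)}$ others of its level. Chebyshev's inequality, with a union bound for round 3, gives
$$P(\mathcal G^c)\le\Lambda^{o(1)}(\log n)^6\,2^{-j_0}+n^{1-\Lambda}\to0.$$

On $\mathcal G$, at most half of the members of $S$ at any screened level are small. This holds whether or not the level was closed. The levels below $j_0$ have total weight $n^{o(1)}$. With (10), we obtain
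$$w\{I:d(I,S)\le\ell\}\le\Lambda^{o(1)}\delta^{-p}\qquad\text{on }\mathcal G.\tag{12}$$

### 4.3 Proof of Theorem 1 [1]

Let $\lambda_I=\min\{1,d(I,S)/\ell\}$. Define $\lambda_I^+$ in the same way after adding all large indices to $S$. The wavelet coefficients of $f-\hat f_n^*$ are
$$\lambda_I^+\theta_I\ +\ (\lambda_I-\lambda_I^+)\theta_I\ -\ (1-\lambda_I)(Y_I'-\theta_I).\tag{13}$$
The sequence $\lambda^+$ is always a $(\delta^+,\ell)$-taper for $f$. By Theorem 2, the first term has loss at most $(1+o(1))\,\omega(\delta)$.

If the second term exceeds $t$ in modulus at some index, that index lies in the block of a large $I\notin S$ with $\beta_I>t$. So (10) and (11) control this term. The third term is controlled by (12) and Lemma 3, since $Y'$ is independent of $S$ and $\mathcal G$. Writing $c$ for either term, we get
$$E\big[1_{\mathcal G}\,w\{I:|c_I|>t\}\big]\le\Lambda^{o(1)}\delta^{-p}\exp(-\eta^2nt^2/4),\qquad t>0.$$
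Since $(1-r)/p<1$, inequality (6) and Jensen's inequality yield
$$E\Big[1_{\mathcal G}\Big\|\sum c_I\psi_I\Big\|\Big]\le\Lambda^{o(1)}\delta^{r-1}n^{-1/2}=\Lambda^{-1/2+o(1)}\delta^r=o(\omega(\delta)).$$
Finally, $\bar y'-\int f$ has root mean square $O((\eta n)^{-1/2})=o(\delta^r)$. All these bounds are uniform on $\mathcal F$, and Markov's inequality completes the proof. □

## 5 Sequential Model: Lower Bound

Lemma 10 of DJKP hides a needle at an unknown position. Here its level is also unknown to the designer.

For $g\in C_c^\infty(\mathbb R)$ and $I=(j,k)$, let $g_I$ be the periodization of $2^{j/2}g(2^jt-k)$. Let $P_I$ be the law of the seed and the data when $f=\delta_ng_I$, and let $P_0$ be their law when $f=0$.

**Theorem 3.** *Let $g\in C_c^\infty(\mathbb R)$ and $\|g\|_2^2<\kappa<1$. For every sequence of sequential designs there are sets $\mathcal J_n$ of $o(\log n)$ levels with the following property. Along any sequence $n\to\infty$, let $j=j_n\notin\mathcal J_n$ satisfy $2^j/\log n\to\infty$. Let $\mathcal E_I$, $I\in\mathcal I_j$, be events such that either*

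(i) *the number of them that can occur together is bounded, or*

(ii) $P_0(\bigcup_I\mathcal E_I)\to0$.

*Then* $\limsup\,2^{-j}\sum_{I\in\mathcal I_j}P_I(\mathcal E_I)\le\kappa$.

The idea is that finding the needle requires sampling densely around it. Only a fraction $\kappa$ of the circle can be sampled densely enough. Until that happens, the evidence for the needle is lost among false signals from the other levels.

**Proof.**

1°. *Crowded intervals.* Let $g$ vanish outside $(-T,T)$, with $T$ an integer, and consider only levels with $2^j>2T$. Fix $\kappa_0\in(\|g\|_2^2,\kappa)$. Choose an integer $m\ge0$ and $\gamma\in(0,1)$ so that the upper Riemann sum of $g^2$ on the grid $2^{-m}\mathbb Z$ is at most $\gamma\kappa_0$. Fix $\gamma<\gamma_1<\gamma_2<1$. Constants in this proof depend only on these choices.

A dyadic interval $H$ is *crowded at time $i$* if it contains more than $n|H|/\kappa_0$ of the points $t_1,\dots,t_i$. The *pieces* of $I=(j,k)$ are the dyadic intervals of level $j+m$ in the arc $2^{-j}[k-T,k+T)$. Let $N_I$ be the event that some piece of $I$ is crowded at time $n$. Put
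$$q_j=2^{-j}\sum_{I\in\mathcal I_j}P_I(N_I),\qquad\mathcal J_n=\{j:q_j>\kappa\}.$$

2°. *Stopped likelihood ratios.* Define
$$h_{I,i}=\delta_ng_I(t_i)\,1\{\text{no piece of }I\text{ is crowded at time }i\},\qquad L_I=\exp\sum_{i=1}^n\big(h_{I,i}y_i-\tfrac12h_{I,i}^2\big).$$
The value $h_{I,i}$ is determined before $y_i$ is observed. So $L_I$ is the $P_0$-density of a law under which $y_i-h_{I,i}$ is standard normal given the past. Off $N_I$ we have $L_I=dP_I/dP_0$. Taking complements gives
$$P_I(N_I)=E_0L_I1_{N_I}.\tag{14}$$

A piece $H$ contributes at most $n|H|/\kappa_0$ nonzero terms $h_{I,i}$. Recall that $n\delta_n^2=2\Lambda$. For $I$ and $I'$ at levels $j$ and $j'$ it follows that
$$\sum_ih_{I,i}^2\le2\gamma\Lambda,\qquad\sum_i|h_{I,i}h_{I',i}|\le c\Lambda2^{-|j-j'|/2}.$$
For the second bound, count the points in the pieces of the finer index.

The product $L_IL_{I'}$ is a probability density multiplied by $\exp\sum_ih_{I,i}h_{I',i}$. Therefore
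$$E_0L_IL_{I'}\le\exp\big(c\Lambda2^{-|j-j'|/2}\big),\tag{15}$$
and $E_0L_IL_{I'}=1$ if $g_I$ and $g_{I'}$ have disjoint supports.

Truncate by setting $L_I^*=L_I1\{L_I\le(\log n)^{\gamma_1}\}$. Under the law $L_I\,dP_0$, the variable $\log L_I$ is at most $\gamma\Lambda$ plus a centred martingale sum of variance at most $2\gamma\Lambda$. Chebyshev's inequality gives
$$E_0(L_I-L_I^*)=O(1/\Lambda).\tag{16}$$

3°. *Averaging over levels.* Let $\mathcal J$ be any set of $M=\lceil(\log n)^{\gamma_2}\rceil$ levels. Write $I_j(x)$ for the interval of level $j$ containing $x$, and put
$$Z_x=\frac1M\sum_{j\in\mathcal J}L^*_{I_j(x)}.$$
By (16), $E_0Z_x\to1$. For pairs of levels at most $\Lambda$ apart, use the truncation. For all other pairs, use (15). This gives
$$E_0Z_x^2\le\frac{(2\Lambda+1)(\log n)^{\gamma_1}}M+\exp\big(c\Lambda2^{-\Lambda/2}\big)\to1.$$
Hence $E_0|Z_x-1|\to0$, uniformly in $x$, $\mathcal J$ and the design.

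4°. *The sampling budget.* Let $U$ be the union of the maximal dyadic intervals that are crowded at time $n$. They are disjoint, so $|U|\le\kappa_0$.

Suppose that $x\notin U$ and that $N_{I_j(x)}$ occurs. Then some maximal crowded interval $H$, with $|H|\ge2^{-j-m}$, lies within $(T+1)2^{-j}$ of $x$ but does not contain $x$. For given $H$ and $j$, such points $x$ have measure at most $2(T+1)2^{-j}$. Summing first over $j$ and then over $H$, we find that for every outcome
$$\int_{U^c}\sum_j1_{N_{I_j(x)}}\,dx\le4(T+1)2^m\sum_H|H|\le c.$$
Combining this with (14), (16) and 3°,
$$\frac1M\sum_{j\in\mathcal J}q_j\ \le\ E_0\int_UZ_x\,dx+\frac{c(\log n)^{\gamma_1}}M+o(1)\ \le\ \kappa_0+o(1).$$
Since $\kappa_0<\kappa$, the set $\mathcal J_n$ has fewer than $M=o(\log n)$ elements for large $n$.

5°. *The remaining levels.* By 2°,
$$P_I(\mathcal E_I)\le P_I(N_I)+E_0L_I^*1_{\mathcal E_I}+O(1/\Lambda).$$
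For $j\notin\mathcal J_n$, the first term averages to at most $\kappa$ over $I\in\mathcal I_j$. Under (i), the second term averages to $O(2^{-j}\log n)\to0$.

Under (ii), put $Z=2^{-j}\sum_{\mathcal I_j}L_I^*$. The support of each $g_I$ meets those of only boundedly many others at its level, so $E_0Z^2\le1+O(2^{-j}\log n)$. The second term then averages to at most $\{E_0Z^2\cdot P_0(\bigcup\mathcal E_I)\}^{1/2}$, which tends to zero. □

## 6 Translation into Sobolev Risk

We now prove Theorem 1 [2].

1°. *The exceptional sets.* Let $\mathcal D$ be a countable dense subset of $C_c^\infty(\mathbb R)$. Enumerate the pairs $(g,\kappa)$ with $g\in\mathcal D$, $\kappa$ rational and $\|g\|_2^2<\kappa<1$. Let $\mathcal J_n^*$ be the union of the sets $\mathcal J_n$ belonging to the first $i_n$ pairs, where $i_n\to\infty$ so slowly that $|\mathcal J_n^*|=o(\log n)$. Define
$$j_n(s)=\lfloor s^{-1}\log_2(1/\delta_n)\rfloor,\qquad\Sigma_n=\{s\in(\tfrac12,R+\tfrac12):\ j_n(s)\in\mathcal J_n^*\}.$$
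Each level corresponds to an interval of values of $s$ of length $O(1/\log n)$. Hence $|\Sigma_n|\to0$.

2°. *A nearly extremal needle.* Fix a problem, $A\in(0,1)$, and a sequence of $n$ with $s\notin\Sigma_n$. Put $j=j_n(s)$. It suffices to treat subsequences on which $\delta_n2^{js}$ converges to some $b\in[2^{-s},1]$.

Take a rational $\kappa\in(A^{2/r},1)$. Dilation and scalar multiplication preserve the ratio of the two sides of (3), and they let us prescribe both norms on its right side. Functions in $C_c^\infty$ approach the best constant (see the Appendix). So there is $g\in\mathcal D$ with
$$\|g\|_2^2<\kappa,\qquad b\,\|D^\sigma g\|_p<C,\qquad b^{1-r}\|D^{\sigma'}g\|_{p'}>AKC^{1-r}.$$

Put $f_I=\delta_ng_I$ for $I\in\mathcal I_j$. For $\alpha>0$ we have $D^\alpha g(y)=O(|y|^{-1-\alpha})$ at infinity, so periodization changes the rescaled norms by $o(1)$. Thus $f_I\in\mathcal F$ for large $n$. The common value $v_n=\|f_I\|$ satisfies
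$$v_n\sim\delta_n^r\,b^{1-r}\|D^{\sigma'}g\|_{p'},$$
and so $A\,\omega(\delta_n)\le(1-2\epsilon)v_n$ for some $\epsilon>0$ and all large $n$.

3°. *Reduction to Theorem 3.* Let $\mathcal E_I=\{\|\hat f_n-f_I\|\le A\,\omega(\delta_n)\}$.

If $p'=\infty$, then $\mathcal E_I$ implies $\|\hat f_n\|\ge2\epsilon v_n$. The assumption at $f=0$ therefore gives condition (ii).

If $p'<\infty$, choose a fixed $\rho$ such that, for large $n$, the $L_{p'}$ norm of $D^{\sigma'}f_I$ on the $\rho2^{-j}$-neighbourhood of $I$ is at least $(1-\epsilon)v_n$. On $\mathcal E_I$, the function $D^{\sigma'}\hat f_n$ has norm at least $\epsilon v_n$ on that neighbourhood, and at most $2v_n$ on $\mathbb T$. The neighbourhoods have bounded overlap, so condition (i) holds.

In both cases Theorem 3 gives
$$\liminf\ \max_{I\in\mathcal I_j}P_I(\mathcal E_I^c)\ge1-\kappa.$$
Let $\kappa\downarrow A^{2/r}$. □

## 7 Appendix

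**The constant $K$.** Normalize $\|h\|_2=\|D^\sigma h\|_p=1$, and let $h_\nu$ be the Littlewood–Paley piece of $h$ at frequency $2^\nu$. Bernstein's inequality gives $\|D^{\sigma'}h_\nu\|_{p'}\lesssim2^{-\nu(s-s')}$, which is summable over $\nu\ge0$.

If $p'\ge2$, it also gives the bound $2^{\nu s'}$. If $p'<2$, write $1/p'=\vartheta/p+(1-\vartheta)/2$. Hölder's inequality then gives the bound $2^{\nu(s'-\vartheta s)}$, where $\vartheta<p/p'\le s'/s$. In either case the bound is summable over $\nu<0$. So $K<\infty$.

Cutting off smoothly, first to a frequency annulus and then in space, shows that $C_c^\infty$ is dense for the norm $\|h\|_2+\|D^\sigma h\|_p$. By (3), the approximations also converge in the loss. Hence the best constant over $C_c^\infty$ is again $K$.

**Proof of Lemma 2.**

1°. *Local coordinates.* For $\nu\ge-j$ and $k\in\mathbb Z$, let $I(\nu,k)$ be the interval of level $j+\nu$ that lies $k$ steps to the right of the one containing $x$. Let $\tau_\nu$ be the fractional part of $2^{j+\nu}x$. Put
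$$c_{\nu k}=\theta_{I(\nu,k)}/\delta,\qquad\Psi_{\nu k}(y)=2^{\nu/2}\psi(2^\nu y+\tau_\nu-k),$$
with $c_{\nu k}=0$ for $\nu<-j$. For each $n$, the $\Psi_{\nu k}$ are orthonormal on $\mathbb R$. The periodic function $F_n=\sum c_{\nu k}\Psi_{\nu k}$ satisfies $D^\sigma F_n=V_n$.

Both $W_n$ and $W_n^\flat$ have the form
$$\sum c'_{\nu k}D^{\sigma'}\Psi_{\nu k},\qquad|c'_{\nu k}|\le\min(1,|c_{\nu k}|).\tag{17}$$
The bound by $1$ holds because $\lambda_I>0$ forces $|\theta_I|\le\beta_I\le\delta$.

2°. *A coefficient bound.* By (4) and Jensen's inequality,
$$|2^{\nu(\sigma+1/2)}c_{\nu k}|^u\lesssim2^\nu\int|V_n(y)|^u(1+|2^\nu y-k|)^{-3}dy.$$
Let $\mu\ge\mu_\nu=\max(1,2^\nu)$. The sum of the kernels over $|k|\le\mu$ is $\lesssim(1+2^\nu|y|/\mu)^{-2}$. The growth hypothesis on $V_n$ therefore gives the first bound below, and Hölder's inequality gives the second:
$$\sum_{|k|\le\mu}|c_{\nu k}|^u\lesssim\mu\,2^{-\nu u(\sigma+1/2)},\qquad\sum_{|k|\le\mu}|c_{\nu k}|\lesssim\mu\,2^{-\nu(\sigma+1/2)}.\tag{18}$$

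3°. *Compactness.* Fix $\rho\ge1$. Level $\nu$ of (17) is uniformly $\lesssim2^{\nu(\sigma'+1/2)}$, which is summable over $\nu<0$.

For $\nu\ge0$, take $\mu=2\rho2^\nu$. The terms with $|k|\le\mu$ have $L_{p'}$ norm
$$\lesssim2^{\nu s'}\Big(\sum_{|k|\le\mu}|c_{\nu k}|^u\Big)^{1/u}\lesssim\rho^{1/u}\,2^{\nu(s'+1/u-\sigma-1/2)}.$$
On $[-\rho,\rho]$, by (18) applied to dyadic ranges of $k$, the other terms add up to
$$\lesssim2^{\nu(\sigma'+1/2)}\sum_{|k|>\mu}|c_{\nu k}|\,|k|^{-3}\lesssim2^{\nu(\sigma'-\sigma)}.$$
Both bounds decay geometrically in $\nu$, by the choice of $u$ and because $\sigma'<\sigma$. Within a fixed level, the tail in $k$ is uniformly small since $|c'_{\nu k}|\le1$. So (17) converges in $L_{p'}[-\rho,\rho]$ uniformly in $n$.

Pass to a subsequence on which $V_n$ converges weakly in $L_u$ on bounded intervals, and on which all the $\tau_\nu$, $c_{\nu k}$ and $c'_{\nu k}$ converge. Arrange also that $\lambda_{I(0,0)}\to\lambda_0$. Mark limits by the superscript $\infty$. Then $W_n$ and $W_n^\flat$ converge locally in $L_{p'}$ to the termwise limits of their series.

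4°. *The limit $W$.* The graph distance from $I(0,0)$ to $I(\nu,k)$ is at most $|\nu|+|k|$. Since $\ell\to\infty$, every $\lambda_{I(\nu,k)}$ tends to $\lambda_0$. If $\lambda_0=0$, then $W=W^\flat=0$ and the lemma holds.

Otherwise $\beta_{I(0,0)}\le\delta$ for large $n$. Since $j_n\to\infty$, any finite set of pairs $(\nu,k)$ eventually labels distinct members of this block. Hence $\sum(c^\infty_{\nu k})^2\le1$. The $\Psi^\infty_{\nu k}$ are orthonormal, so
$$\phi=\sum c^\infty_{\nu k}\Psi^\infty_{\nu k}\quad\text{satisfies}\quad\|\phi\|_2\le1,\qquad W=\lambda_0D^{\sigma'}\phi.$$
The series for $W^\flat$ has at most $\epsilon^{-2}$ nonzero terms, so $W^\flat\in L_{p'}(\mathbb R)$.

5°. *The limit $V$.* Let $\chi$ have Fourier transform in $C_c^\infty(\mathbb R\setminus\{0\})$, and put $\tilde\chi=(D^\sigma)^*\chi$, which is a function of the same kind. Using the vanishing moments of $\psi$ for $\nu\ge0$, and its smoothness for $\nu<0$, we have
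$$\Big|\int\Psi_{\nu k}\tilde\chi\Big|\le c_\chi\,2^{-|\nu|(R+3)}(1+|k|/\mu_\nu)^{-3}.$$
By (18), the series $\int V_n\chi=\sum c_{\nu k}\int\Psi_{\nu k}\tilde\chi$ converges uniformly in $n$. The growth hypothesis gives $\int V_n\chi\to\int V\chi$. Consequently $\int V\chi=\int\phi\tilde\chi$ for all such $\chi$, and $V-D^\sigma\phi$ is a polynomial.

Suppose that $V\in L_p(\mathbb R)$. After convolution with a Schwartz function, both $V$ and $D^\sigma\phi$ tend to zero at infinity, so the polynomial vanishes. Thus $V=D^\sigma\phi$, and (3) gives $\|W\|_{p'}\le K\|V\|_p^{1-r}$. □
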